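# Completing the Phase Diagram of Dropout for Two-Layer Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gradient descent with dropout on a two-layer network has several infinite-width limits, selected by the way the learning rate and the keep rate scale with the width $n$. Chizat, Marion and Yesbay classified these limits for the squared loss. They left two questions open: the limit in the critical phase, and pathwise convergence in the continuous-time jump phase. We answer both. We prove pathwise convergence in every nondegenerate phase, for every loss with a Lipschitz gradient, with explicit dimension-free rates. In the critical phase we also obtain the optimal rate $1/n$ in total variation with no regularity assumption, so ReLU networks are covered. Finally, we prove one estimate that holds across the whole diagram: the network stays within $O(n^{-1/2})$ of a deterministic recursion, uniformly in the learning rate and the keep rate.

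## 1 Introduction

Dropout [Sri14] trains a neural network by drawing a new random subnetwork at each gradient step. Without dropout, wide two-layer networks in the mean-field scaling follow a Wasserstein gradient flow [CB18, MMN18]. With dropout, the limit depends on how often each neuron is updated and on how many neurons are updated together.

Chizat, Marion and Yesbay [CMY25, Theorem 1] distinguish four cases. For the squared loss they prove convergence, without rates, to (I) a discrete-time jump process, (II) a possibly penalized gradient flow, and (III) a continuous-time jump process. In case (III) they control only the time marginals, and they ask whether trajectories converge. In the critical case (IV), a bounded number of neurons is active on average at each step, and each of them moves by a macroscopic amount. For this case they conjecture a limit equation and leave its proof open.

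Maass and Chizat [MC26] have since obtained quantitative limits for ResNets with dropout. Their keep rate is fixed, which excludes cases (III) and (IV), and they list vanishing keep rates as a direction for further study. To our knowledge, both questions of [CMY25] have remained open.

**Contributions.** Our results are stated in Section 3 and proved in Sections 5 and 6.

- Theorem 1 proves the conjectured critical limit and gives pathwise convergence with rates in all four cases, for general smooth losses.
- Theorem 2 shows that the critical limit holds in total variation for arbitrary measurable features and updates.
- Theorem 3 gives an $O(n^{-1/2})$ approximation that is uniform over the diagram. It applies at a given width, without deciding which phase the hyperparameters belong to.

In Section 4, we identify the objective that replaces the dropout penalty for a general loss, and we give lower bounds on the rates.

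The proofs use three methods. Outside the critical case, we use a synchronous coupling [Szn91] with dimension-free estimates in the spirit of [MMM19]. We match the Bernoulli and Poisson clocks step by step, whereas [CMY25] match them jump by jump. This is what makes the error uniform in time.

In the critical case, we adapt the comparison between interaction graphs and trees that Graham and Méléard [GM97] developed for Boltzmann models. Here the interactions involve groups of random, unbounded size. Jin and Li [JL20] use a related argument for the random batch method, and observe that it is not uniform in the step size; see [LWJ25] for later bounds on that model.

The uniform estimate does not use trees. We bound the effect of resampling one neuron, as in Duerinckx's Glauber calculus [Due21], and deduce decorrelation from an interpolation identity of Chatterjee [Cha08].

## 2 Setup

**Two-layer neural networks.** A neuron with weights $x\in\mathbb R^p$ has outputs $\phi(x)\in\mathbb R^m$ on the $m$ training inputs. A network of width $n\ge2$ has predictor $\frac1n\sum_i\phi(x^i)$, which is evaluated by a loss $\ell:\mathbb R^m\to\mathbb R$. The initial weights $\xi^1,\dots,\xi^n$ are i.i.d. with law $\mu_0$. We write $|\cdot|$ for the Euclidean norm and $\langle\psi,\mu\rangle=\int\psi\,\mathrm d\mu$.

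**Assumption 1 (Regularity).** The maps $\phi$ and $D\phi$ are bounded, $D\phi$ and $\nabla\ell$ are Lipschitz, and $\mu_0$ has a finite first moment.

The conditions on $\phi$ and $\mu_0$ are those of [CMY25], where $\ell(s)=\frac12|s-y|^2$.

**GD-dropout.** Given a learning rate $\tau_n>0$ and a keep rate $q_n\in(0,1]$, set
$$\alpha_n=\frac{\tau_n}{q_n},\qquad \beta_n=\frac1{nq_n}.$$
Let $(B^i_k)$ be i.i.d. Bernoulli$(q_n)$ masks, independent of the initialization. Neuron $i$ is *active* at step $k$ if $B^i_k=1$, and the other active neurons are then its *partners*. Step $k$ is a gradient step of size $n\tau_n$ on $\ell(\beta_n\sum_iB^i_k\phi(x^i))$. With
$$G_\beta(x,s)=D\phi(x)^\top\nabla\ell\big(\beta\phi(x)+s\big),$$
the dynamics is $X^i_0=\xi^i$ and
$$X^i_{k+1}=X^i_k-\alpha_nB^i_{k+1}G_{\beta_n}(X^i_k,S^i_k),\qquad S^i_k=\beta_n\sum_{j\ne i}B^j_{k+1}\phi(X^j_k).\tag{1}$$
The neurons are exchangeable. We write $\hat\mu^n_k=\frac1n\sum_i\delta_{X^i_k}$, fix a horizon $T>0$, and set $K=\lfloor T/\tau_n\rfloor$.

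## 3 Main result: pathwise limits in every phase

### 3.1 Notation for the limit dynamics

**Assumption 2 (Nondegenerate scaling).** As $n\to\infty$, $(\tau_n,q_n,\alpha_n,\beta_n)$ converges to a finite limit $(\tau,q,\alpha,\beta)$.

For a probability measure $\mu$ on $\mathbb R^p$, let $Z_1,Z_2,\dots$ be i.i.d. with law $\mu$, and let $N$ be independent of them. The contribution of the partners is described by the laws
$$\Sigma^n[\mu]=\mathrm{Law}\Big(\beta_n\sum_{j=1}^N\phi(Z_j)\Big),\quad N\sim\mathrm{Bin}(n-1,q_n),$$
$$\Sigma_\beta[\mu]=\mathrm{Law}\Big(\beta\sum_{j=1}^N\phi(Z_j)\Big),\quad N\sim\mathrm{Poisson}(1/\beta).$$
For $\beta=0$, we let $\Sigma_0[\mu]$ be the Dirac mass at $f(\mu)=\int\phi\,\mathrm d\mu$. The averaged gradients are
$$g^n[\mu](x)=\int G_{\beta_n}(x,s)\,\Sigma^n[\mu](\mathrm ds),\qquad g_\beta[\mu](x)=\int G_\beta(x,s)\,\Sigma_\beta[\mu](\mathrm ds).$$

The following cases exhaust Assumption 2. In each of them we define a process $Y$ with $Y_0\sim\mu_0$, and we denote its time marginals by $\rho$. Well-posedness is proved in Lemma 7.

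**(I) Discrete-time jumps:** $\tau>0$, so that $q,\alpha>0$ and $\beta=0$. With i.i.d. Bernoulli$(q)$ variables $B_k$,
$$Y_{k+1}=Y_k-\alpha B_{k+1}\,g_0[\rho_k](Y_k).$$

**(II) Gradient flow:** $\tau=\alpha=0$. Here $\dot Y_t=-g_\beta[\rho_t](Y_t)$, so that $\partial_t\rho_t=\nabla\cdot(\rho_t\,g_\beta[\rho_t])$.

**(III) Continuous-time jumps:** $\tau=0$, $\alpha>0$, $\beta=0$.

**(IV) Critical case:** $\tau=0$, $\alpha>0$, $\beta>0$.

In cases (III) and (IV), $Y$ moves only at the times of a Poisson process of rate $1/\alpha$. At such a time $t$, it draws a fresh $S\sim\Sigma_\beta[\rho_t]$ and jumps to $J(Y_{t^-},S)$, where $J(x,s)=x-\alpha G_\beta(x,s)$. Its marginals solve
$$\partial_t\rho_t=\alpha^{-1}\big(Q(\rho_t)-\rho_t\big),\qquad Q(\mu)=J_\#\big(\mu\otimes\Sigma_\beta[\mu]\big).\tag{2}$$

We write $(Y_{[k]},\rho_{[k]})$ for $(Y_k,\rho_k)$ in case (I), and for $(Y_{k\tau_n},\rho_{k\tau_n})$ otherwise. Finally, $W_1$ is the Wasserstein-1 distance and $\Delta_n=|\sqrt{\beta_n}-\sqrt\beta|$.

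### 3.2 Main result

**Theorem 1 (Main theorem).** *Let Assumptions 1 and 2 hold and fix $r\ge1$. For every $n\ge r$, the dynamics (1) can be coupled with independent copies $Y^1,\dots,Y^r$ of $Y$ so that*
$$\mathbf E\Big[\max_{i\le r}\max_{k\le K}|X^i_k-Y^i_{[k]}|\Big]\le C\varepsilon_n,\tag{3}$$
*where*
$$\varepsilon_n=\begin{cases}n^{-1/2}+|q_n-q|+|\alpha_n-\alpha|&\text{in case (I)},\\ n^{-1/2}+\sqrt{\alpha_n(1-q_n)}+\tau_n+\Delta_n&\text{in case (II)},\\ \sqrt{\beta_n}+\tau_n+|\alpha_n-\alpha|&\text{in case (III)},\\ n^{-1}+|\alpha_n-\alpha|+|\beta_n-\beta|&\text{in case (IV)}.\end{cases}$$
*The constant $C$ depends only on $T$, $r$, the hyperparameter sequences, $|\nabla\ell(0)|$, and the bounds and Lipschitz constants in Assumption 1. Moreover, in all four cases,*
$$\max_{k\le K}\mathbf E\,W_1(\hat\mu^n_k,\rho_{[k]})\to0.$$

In the critical case, regularity can be dropped altogether.

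**Theorem 2 (Critical limit without regularity).** *Fix $\alpha,\beta>0$, and let $q_n=1/(\beta n)\le1$ and $\tau_n=\alpha q_n$. Let $\mu_0$ be any probability measure, let $\phi$ be measurable, and let $G_\beta:\mathbb R^p\times\mathbb R^m\to\mathbb R^p$ be any measurable map. Then the process $Y$ of case (IV) exists and is unique in law. For all $r\le n$,*
$$d_{\rm TV}\Big(\mathrm{Law}\big((X^i_k)_{i\le r,\,k\le K}\big),\ \mathrm{Law}\big((Y_{[k]})_{k\le K}\big)^{\otimes r}\Big)\le C\,\frac{r^2}{n},$$
*where $C$ depends only on $\alpha$, $\beta$ and $T$.*

Near the boundary between two phases, $\varepsilon_n$ can decay slowly. For example, $q_n=\tau_n=(\log n)/n$ gives $\varepsilon_n\asymp(\log n)^{-1/2}$. A much better approximation is given by the deterministic recursion
$$\nu_0=\mu_0,\qquad\nu_{k+1}=(1-q_n)\nu_k+q_n\,\mathrm{Law}\big(Z-\alpha_nG_{\beta_n}(Z,S)\big),\qquad (Z,S)\sim\nu_k\otimes\Sigma^n[\nu_k].\tag{4}$$

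**Theorem 3 (Uniform estimate).** *Let Assumption 1 hold and fix $A>0$. For every $n\ge2$, all hyperparameters with $\alpha_n,\beta_n\le A$, every $k\le K$, and every 1-Lipschitz $\psi:\mathbb R^p\to[-1,1]$,*
$$\Big(\mathbf E\,\langle\psi,\hat\mu^n_k-\nu_k\rangle^2\Big)^{1/2}\le C\,\frac{(p+m)^{1/4}}{\sqrt n}.$$
*Here $C$ depends only on $A$, $T$, $|\nabla\ell(0)|$, and the bounds and Lipschitz constants in Assumption 1.*

We add a few remarks.

1. For the squared loss, $G_\beta(x,s)=D\phi(x)^\top(s-y)+\beta\nabla P(x)$ with $P=\frac12|\phi|^2$. In case (IV), equation (2) is then exactly the equation conjectured in [CMY25]. In case (II), $\Delta_n$ can then be replaced by $|\beta_n-\beta|$.
2. In cases (III) and (IV), $Y$ almost surely has finitely many jumps on $[0,T]$ and none at $T$. Hence $t\mapsto Y_{[\lfloor t/\tau_n\rfloor]}$ converges to $Y$ in the Skorokhod topology. By (3), the paths $t\mapsto X^i_{\lfloor t/\tau_n\rfloor}$, $i\le r$, converge in law to independent copies of $Y$. This is the pathwise convergence asked for in [CMY25].
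3. Theorem 2 covers ReLU networks with unbounded weights, with any convention for the derivative at the kink. Theorem 3 applies, after rescaling, to each coordinate of the predictor.
4. Outside the critical case we still require bounded features. All our bounds are for a finite horizon.

## 4 Qualitative properties of the limits and of the rates

### 4.1 The gradient flow limit (II): the dropout objective for a general loss

When $\beta>0$, [CMY25] note that the form of their limit is specific to the squared loss. In general, the objective is the expected loss of a subnetwork of Poisson size:
$$\mathcal L_\beta(\mu)=\int\ell\,\mathrm d\Sigma_\beta[\mu].$$
For the squared loss, this is their penalized risk $\ell(f(\mu))+\beta\langle P,\mu\rangle$. A related objective, with squared loss and subnetworks of fixed size, is studied by Welper [Wel26].

**Proposition 4.** *Let Assumption 1 hold and let $\beta>0$. A first variation of $\mathcal L_\beta$ at $\mu$ is*
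$$V_\beta[\mu](x)=\beta^{-1}\int\big(\ell(s+\beta\phi(x))-\ell(s)\big)\,\Sigma_\beta[\mu](\mathrm ds),$$
*and $\nabla V_\beta[\mu]=g_\beta[\mu]$. Thus the limit equation (II) is the Wasserstein gradient flow equation of $\mathcal L_\beta$. Along it,*
$$\frac{\mathrm d}{\mathrm dt}\mathcal L_\beta(\rho_t)=-\int|g_\beta[\rho_t]|^2\,\mathrm d\rho_t.$$

*Proof.* Write $\mathcal L_\beta(\mu)=\sum_N\pi_N\int\ell(\beta\sum_{j\le N}\phi(z_j))\,\mathrm d\mu^{\otimes N}$, where the Poisson weights satisfy $N\pi_N=\beta^{-1}\pi_{N-1}$. Since $\nabla\ell$ grows at most linearly, we may differentiate termwise.

Along $\mu+\epsilon(\mu'-\mu)$, the $N$ variables contribute equally. Shifting the index shows that the derivative at $\epsilon=0$ is $\langle V_\beta[\mu],\mu'-\mu\rangle$. The identity $\nabla V_\beta=g_\beta$ is immediate. Replacing the $z_j$ by independent copies of $Y_t$ and differentiating in $t$ gives, by the same shift, $\mathbf E[g_\beta[\rho_t](Y_t)\cdot\dot Y_t]$. ∎

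### 4.2 Lower bounds

The rate $n^{-1/2}$ in Theorem 3 is optimal already at $k=0$. For Theorem 1, let $\mathcal E_n$ be the infimum over all couplings of the left side of (3) with $r=1$.

**Proposition 5.** *Let Assumption 2 hold with $q<1$ and $T>\tau$. In cases (III) and (IV), let $\alpha_n=\alpha$. Each bound below holds for some $(\phi,\ell,\mu_0)$ satisfying Assumption 1, some $c>0$, and all large $n$:*

- *$\mathcal E_n\ge cn^{-1/2}$ in case (I);*
- *$\mathcal E_n\ge c\sqrt{\alpha_n}$ in case (II);*
- *$\mathcal E_n\ge c\sqrt{\beta_n}$ and $\mathcal E_n\ge c\tau_n$ in case (III);*
- *$\mathcal E_n\ge c/n$ in case (IV), and likewise for the distance in Theorem 2.*

*Proof.* **First example.** Take $p=m=1$, $\ell(s)=-s$ and $\mu_0=\delta_0$. Let $\phi'\ge0$ be smooth, compactly supported, and equal to $1$ on $[0,T+1]$. All trajectories are nondecreasing.

In case (II), $Y_t=t$ on $[0,T]$. With $N=\sum_{k\le K}B^1_k$, we have $|X^1_K-Y_{[K]}|\ge\min(|\alpha_nN-K\tau_n|,1)$. By the central limit theorem, the right side has expectation at least $c\sqrt{\alpha_n}$.

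In cases (III) and (IV), both processes take values in $\{0\}\cup[\alpha,\infty)$, and
$$\mathbf P(Y_{[K]}=0)-\mathbf P(X^1_K=0)=e^{-Kq_n}-(1-q_n)^K\ge cq_n.$$
This gives the bounds $c\tau_n$ and $c/n$.

**Second example.** In cases (I) and (III), take $\ell(s)=s^2/2$ and $\phi(x_1,x_2)=\frac12\sin x_1+\sin x_2$. Let $\mu_0$ be uniform on $\{(0,\pm\pi/2)\}$. Since $f(\mu_0)=0$, the limit $Y$ is constant. The second coordinates never move, so $\frac12\le|\phi(X^j_k)|\le\frac32$.

With probability bounded below, neuron 1 is first active at some step $k+1\le K$. It then jumps by a distance $\frac{\alpha_n}2|O|$, where $O=\beta_n\phi(\xi^1)+S^1_k$. Given the past and this activation, $O$ has variance at least $c\beta_n$ and fourth central moment at most $C\beta_n^2$. Hölder's inequality gives, conditionally, $\mathbf E|O|\ge\frac12\mathbf E|O-\mathbf EO|\ge c\sqrt{\beta_n}$. The distance of a path to any constant path is at least half of each of its jumps. Hence $\mathcal E_n\ge c\sqrt{\beta_n}\ge cn^{-1/2}$. ∎

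## 5 Proof of Theorems 1 and 2

### 5.1 Preliminaries

The constant $C$ may change from line to line. We use two standard tools.

- *Grönwall's lemma.* If $u_k\le c_k+C\tau_n\sum_{l<k}u_l$ for $k\le K$, with $(c_k)$ nonnegative and nondecreasing, then $u_k\le e^{CT}c_k$.
- *The Efron–Stein inequality* [BLM13, Theorem 3.1]. If $F$ is a square-integrable function of independent variables and $F^{(j)}$ is obtained by resampling the $j$-th one, then $\mathbf E|F-\mathbf EF|^2\le\frac12\sum_j\mathbf E|F-F^{(j)}|^2$. The vector-valued case follows by summing over coordinates.

Under Assumption 1, for $\beta,\beta'$ in a bounded set,
$$|G_\beta(x,s)|\le C(1+|s|),\qquad|G_\beta(x,s)-G_{\beta'}(x',s')|\le C\big((1+|s|)|x-x'|+|s-s'|+|\beta-\beta'|\big).\tag{5}$$
If $N\sim\mathrm{Bin}(n-1,q_n)$, then $\mathbf Ee^{\beta_nN}\le\exp((e^{\beta_n}-1)/\beta_n)$. Hence, for bounded $\beta_n$,
$$\mathbf E(1+\beta_nN)^4\le C.\tag{6}$$
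The same bound holds for $\beta N$ when $N\sim\mathrm{Poisson}(1/\beta)$.

We treat both theorems together. In the setting of Theorem 1, let $d(x,x')=|x-x'|$. In the setting of Theorem 2, let $d(x,x')=\mathbf 1_{x\ne x'}$. The transport distance $W_d$ is then $W_1$ or $d_{\rm TV}$, respectively. Put $w(s)=1+d(s,0)$.

**Lemma 6.** *In both settings, for $\Sigma\in\{\Sigma_\beta,\Sigma^n\}$:*

*(a) $d(J(x,s),x)\le Cw(s)$ and $d(J(x,s),J(x',s'))\le Cw(s)\,d(x,x')+C\,d(s,s')$;*

*(b) $\langle w,\Sigma[\mu]\rangle\le C$ and $W_d(\Sigma[\mu],\Sigma[\mu'])\le CW_d(\mu,\mu')$;*

*(c) $W_d(\Sigma^n[\mu],\Sigma_\beta[\mu])\le C(\Delta_n+1/n)$.*

*Proof.* Claim (a) follows from (5) in the first setting and is trivial in the second. The first bound in (b) follows from (6). For the second, use the same $N$ and couple the samples $Z_j$ optimally. The constant is $\mathrm{Lip}(\phi)$ in the first setting and $1/\beta$ in the second.

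For (c) with $\beta=0$, note that $\Sigma^n[\mu]$ has mean $(1-1/n)f(\mu)$ and total variance at most $\beta_n\|\phi\|_\infty^2$. For $\beta>0$, we use
$$W_1\big(\mathrm{Bernoulli}(u),\mathrm{Poisson}(\lambda)\big)\le2(e^{-u}-1+u)+|u-\lambda|\le u^2+|u-\lambda|,\tag{7}$$
which follows by comparing both laws with Poisson$(u)$. Summing $n-1$ such couplings, the binomial and Poisson counts can be coupled with expected difference at most
$$nq_n^2+|(n-1)q_n-1/\beta|\le C(1/n+|\beta_n-\beta|).$$
Use the same samples $Z_j$ in both sums, and note that $|\beta_n-\beta|\le C\Delta_n$. ∎

In the setting of Theorem 1, it follows that $g_\beta[\mu](x)$ is bounded and Lipschitz in $(\mu,x)$, and that
$$\|g^n[\mu]-g_\beta[\mu']\|_\infty\le C\big(W_1(\mu,\mu')+\Delta_n+1/n\big).\tag{8}$$
For the squared loss, $g^n[\mu]-g_\beta[\mu]=D\phi^\top((\beta_n-\beta)\phi-f(\mu)/n)$. So (8) then holds with $|\beta_n-\beta|$ in place of $\Delta_n$, which gives the improvement in Remark 1.

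We understand (2) in its integral form, for $W_d$-continuous curves:
$$\rho_t=e^{-t/\alpha}\mu_0+\alpha^{-1}\int_0^te^{(u-t)/\alpha}Q(\rho_u)\,\mathrm du.\tag{9}$$

**Lemma 7.** *In every case, $Y$ exists and is unique in law. In cases (III) and (IV), $\rho$ is the unique solution of (9). In cases (II)–(IV), $W_d(\rho_t,\rho_u)\le C|t-u|$ and $\mathbf E\sup_{t\le T}d(Y_t,Y_0)\le C$.*

*Proof.* Case (I) is an explicit recursion. In case (II), let $\Phi(\rho)$ be the curve of marginals of the solution of $\dot Y_t=-g_\beta[\rho_t](Y_t)$, $Y_0\sim\mu_0$. In cases (III) and (IV), let $\Phi(\rho)$ be the right side of (9). Then
$$W_d(\Phi(\rho)_t,\Phi(\rho')_t)\le C\int_0^tW_d(\rho_u,\rho'_u)\,\mathrm du.$$
In case (II) this is the stability of Lipschitz ODEs. In the other two cases it holds because $W_d$ is convex and $Q$ is Lipschitz, by Lemma 6(a,b). An iterate of $\Phi$ is therefore a contraction on the complete space of $W_d$-continuous curves on $[0,T]$. So $\Phi$ has a unique fixed point $\rho$, which settles existence and uniqueness in case (II).

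In cases (III) and (IV), drive a jump process by a Poisson point process of intensity $\alpha^{-1}\mathrm dt\,\Sigma_\beta[\rho_t](\mathrm ds)$. Conditioning on the last jump shows that its marginals $\rho'_t$ satisfy (9) with $J_\#(\rho'_u\otimes\Sigma_\beta[\rho_u])$ in place of $Q(\rho_u)$. The curve $\rho$ solves the same linear equation, so Grönwall's lemma in total variation gives $\rho'=\rho$. The same conditioning shows that the marginals of any solution $Y$ satisfy (9), which gives uniqueness in law.

The last two bounds follow from the boundedness of $g_\beta$ in case (II), and from Lemma 6(a,b) otherwise. ∎

### 5.2 Matching the Bernoulli and Poisson clocks

**Lemma 8.** *Consider case (III) or (IV), in either setting. Let $\beta'\in\{\beta,\beta_n\}$, and let $\sigma_k$ be laws on $\mathbb R^m$ with $\langle w,\sigma_k\rangle\le C$. Define*
$$U_{k+1}=U_k-\alpha_nB_{k+1}G_{\beta'}(U_k,S_k),\tag{10}$$
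*where $U_0\sim\mu_0$, $B_k\sim\mathrm{Bernoulli}(q_n)$ and $S_k\sim\sigma_k$ are all independent. These variables can be coupled with $Y$ so that, for all $k\le K$,*
$$\mathbf E\max_{l\le k}d(U_l,Y_{[l]})\le C\Big(\tau_n+|\alpha_n-\alpha|+|\beta'-\beta|+\tau_n\sum_{l<k}W_d\big(\sigma_l,\Sigma_\beta[\rho_{[l]}]\big)\Big).$$

*Proof.* Set $Y_0=U_0$. Independently for each $k$, we couple $(B,S)=(B_{k+1},S_k)$ with the Poisson points that drive $Y$ during $(k\tau_n,(k+1)\tau_n]$. Their number $N$ is Poisson$(\tau_n/\alpha)$. By (7), we can arrange that
$$\mathbf E|N-B|\le C\tau_n(\tau_n+|\alpha_n-\alpha|).$$
Given $(N,B)$, the points are i.i.d. Their marks have law $\bar\sigma_k$, the average of $\Sigma_\beta[\rho_t]$ over the interval. By Lemmas 6 and 7, $W_d(\bar\sigma_k,\Sigma_\beta[\rho_{[k]}])\le C\tau_n$.

If $N=B=1$, couple the single mark optimally with $S$. Otherwise draw $S$ independently. In both situations $S$ has conditional law $\sigma_k$, so it is independent of $B$.

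Let $d_k=d(U_k,Y_{[k]})$. Condition on the past and on $(N,B)$.

- If $N=B=0$, then $d_{k+1}=d_k$.
- If $N=B=1$, which has probability at most $q_n\le C\tau_n$, then $d_{k+1}$ has mean at most $C(d_k+W_d(\sigma_k,\bar\sigma_k)+|\alpha_n-\alpha|+|\beta'-\beta|)$. This follows from (5) in the first setting. In the second it follows from Lemma 6(a), since there $\alpha_n=\alpha$ and $\beta'=\beta$.
- If $N\ne B$, then $(d_{k+1}-d_k)_+$ is at most the total length of the jumps. Its mean is at most $C(N+B)\le3C|N-B|$.

Therefore
$$\mathbf E(d_{k+1}-d_k)_+\le C\tau_n\big(\mathbf Ed_k+\tau_n+|\alpha_n-\alpha|+|\beta'-\beta|+W_d(\sigma_k,\Sigma_\beta[\rho_{[k]}])\big).$$
Since $\max_{l\le k}d_l\le\sum_{l<k}(d_{l+1}-d_l)_+$, Grönwall's lemma concludes the proof. ∎

### 5.3 Cases (I)–(III): the noncritical limits

We first compare the network with independent neurons that use the same masks.

**Proposition 9.** *Let Assumption 1 hold, with $\alpha_n$ and $\beta_n$ bounded. Given deterministic, bounded, measurable vector fields $v_k$, set*
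$$\tilde Y^i_0=\xi^i,\qquad\tilde Y^i_{k+1}=\tilde Y^i_k-\alpha_nB^i_{k+1}v_k(\tilde Y^i_k).$$
*Let $\tilde\rho_k=\mathrm{Law}(\tilde Y^i_k)$ and $\kappa=\max_{k<K}\|v_k-g^n[\tilde\rho_k]\|_\infty$. Then*
$$\mathbf E\max_{k\le K}|X^i_k-\tilde Y^i_k|^2\le C\big(\alpha_n\beta_n+1/n+\kappa^2\big).$$

*Proof.* Let $\mathcal F_k$ be generated by the initialization and the masks up to step $k$. Put $e^i_k=X^i_k-\tilde Y^i_k$ and $u_k=\mathbf E\max_{l\le k}|e^i_l|^2$, which does not depend on $i$. We have
$$e^i_{l+1}-e^i_l=-\alpha_nB^i_{l+1}R_l,\qquad R_l=G_{\beta_n}(X^i_l,S^i_l)-v_l(\tilde Y^i_l),$$
and $B^i_{l+1}$ is independent of $(\mathcal F_l,R_l)$. Split each increment into its conditional mean and a martingale difference. The Cauchy–Schwarz and Doob inequalities give
$$u_k\le2T\tau_n\sum_{l<k}\mathbf E\big|\mathbf E[R_l\mid\mathcal F_l]\big|^2+8\alpha_n\tau_n\sum_{l<k}\mathbf E|R_l|^2.\tag{11}$$

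Let $N=\sum_{j\ne i}B^j_{l+1}$ and $\tilde S=\beta_n\sum_{j\ne i}B^j_{l+1}\phi(\tilde Y^j_l)$. Write $R_l=R'+R''+R'''$, where
$$R'=G_{\beta_n}(X^i_l,S^i_l)-G_{\beta_n}(\tilde Y^i_l,\tilde S),\qquad R''=G_{\beta_n}(\tilde Y^i_l,\tilde S)-g^n[\tilde\rho_l](\tilde Y^i_l),$$
so that $|R'''|\le\kappa$. By (5),
$$|R'|\le C(1+\beta_nN)|e^i_l|+C\beta_n\sum_{j\ne i}B^j_{l+1}|e^j_l|.$$
These masks are independent of $\mathcal F_l$, so (6) gives $\mathbf E|R'|^2\le Cu_l$.

The variables $(\tilde Y^j_l)_j$ are i.i.d. Given $\tilde Y^i_l$, the sum $\tilde S$ therefore has law $\Sigma^n[\tilde\rho_l]$, and $R''$ is centered. Since $G_{\beta_n}$ is Lipschitz in $s$ and $\tilde S$ has variance at most $C\beta_n$, we get $\mathbf E|R''|^2\le C\beta_n$.

Next, $\mathbf E[R''\mid\mathcal F_l]$ is a function of $(\tilde Y^j_l)_j$. Changing one argument $j\ne i$ changes it by at most $Cq_n\beta_n=C/n$. The Efron–Stein inequality, applied given $\tilde Y^i_l$, yields $\mathbf E|\mathbf E[R''\mid\mathcal F_l]|^2\le C/n$.

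Inserting these bounds in (11) gives $u_k\le C\tau_n\sum_{l<k}u_l+C(\alpha_n\beta_n+1/n+\kappa^2)$. We conclude by Grönwall's lemma. ∎

**Proof of (3) in cases (I)–(III).** Take $v_k=g_\beta[\rho_{[k]}]$. These fields are uniformly bounded and Lipschitz. We claim that $(\xi^i,(B^i_k)_k)$ can be coupled with a copy $Y^i$ of $Y$ so that $\mathbf E\max_{k\le K}|\tilde Y^i_k-Y^i_{[k]}|\le C\eta_n$, with $\eta_n$ as follows.

*Case (I):* $\eta_n=|q_n-q|+|\alpha_n-\alpha|$. Use the same initial point, and couple the Bernoulli variables so that they differ with probability $|q_n-q|$. The claim follows by induction, because $K$ is bounded.

*Case (II):* $\eta_n=\sqrt{\alpha_n(1-q_n)}+\tau_n$. Start $Y^i$ at $\xi^i$. Its velocity is Lipschitz in time, so
$$\tilde Y^i_k-Y^i_{[k]}=-\tau_n\sum_{l<k}\big(v_l(\tilde Y^i_l)-v_l(Y^i_{[l]})\big)-\alpha_n\sum_{l<k}(B^i_{l+1}-q_n)v_l(\tilde Y^i_l)+O(\tau_n).$$
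The second term is a martingale with second moment at most $CK\alpha_n^2q_n(1-q_n)\le C\alpha_n(1-q_n)$. Doob's inequality and Grönwall's lemma give the claim.

*Case (III):* $\eta_n=\tau_n+|\alpha_n-\alpha|$. This is Lemma 8 with $\beta'=0$ and $\sigma_k=\Sigma_0[\rho_{[k]}]$.

Perform these couplings independently for each $i$. Since $W_1(\tilde\rho_k,\rho_{[k]})\le C\eta_n$, estimate (8) gives $\kappa\le C(\eta_n+\Delta_n+1/n)$. By Proposition 9, the left side of (3) is at most
$$C\big(\eta_n+\Delta_n+\sqrt{\alpha_n\beta_n}+n^{-1/2}\big).$$
This is $O(\varepsilon_n)$ in each case. In case (I), $\Delta_n=\sqrt{\beta_n}\le Cn^{-1/2}$. In case (II), $\alpha_n\beta_n=\alpha_n\beta_n(1-q_n)+\alpha_n/n$. In case (III), $n^{-1/2}\le\sqrt{\beta_n}=\Delta_n$. ∎

### 5.4 Case (IV): the critical limit

Here $q_n\le C/n$ and $Kq_n\le C$. Also, $N\sim\mathrm{Bin}(n-1,q_n)$ has a bounded fourth moment by (6). Let $U$ be the chain (10) with $\beta'=\beta_n$ and $\sigma_k=\Sigma^n[\nu_k]$. By (4), $U_k$ has law $\nu_k$.

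**Proposition 10.** *In either setting, for $r\le n$, the dynamics (1) can be coupled with independent copies $U^1,\dots,U^r$ of $U$ so that*
$$\mathbf P\big(X^i_k\ne U^i_k\text{ for some }i\le r,\ k\le K\big)\le Cr^2/n,$$
*with $C$ independent of $r$. Under Assumption 1, the same coupling satisfies $\mathbf E\max_{k\le K}|X^i_k-U^i_k|\le Cr^2/n$ for each $i\le r$.*

*Proof.* **Step 1: Backward exploration of the network.** We build ordered lists $L_K\subset L_{K-1}\subset\dots\subset L_0$ of neurons, starting from $L_K=(1,\dots,r)$. If no member of $L_k$ is active at step $k$, let $L_{k-1}=L_k$. Otherwise append to $L_k$, in increasing order, all neurons outside $L_k$ that are active at step $k$. Put $a_k=|L_k|$ and $N_k=a_{k-1}-a_k$.

The *history* $h$ records, for each $k$, the number $N_k$ and the positions in $L_k$ of its active members. We call $h$ *simple* if, for every $k$, at most one member of $L_k$ is active at step $k$.

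In a simple history, the partners of the active member are exactly the $N_k$ appended neurons. The weights of $L_k$ at time $k$ are then determined by $h$ and by the weights of $L_{k-1}$ at time $k-1$. Hence
$$(X^i_k)_{i\le r,\,k\le K}=F_h(\zeta_1,\dots,\zeta_{a_0}),$$
where $F_h$ is a measurable map determined by $h$, and $\zeta_v$ is the initial weight of the $v$-th member of $L_0$. Given the masks, the $\zeta_v$ are i.i.d. with law $\mu_0$.

**Step 2: The tree exploration.** Define a second exploration from $(1,\dots,r)$, with an unlimited supply of labels. At step $k$, each member of $L_k$ is active independently with probability $q_n$. Each active member receives its own $\mathrm{Bin}(n-1,q_n)$ number of new labels as partners, and these are appended to the list. Give the members of $L_0$ i.i.d. weights with law $\mu_0$. Then run time forward: at step $k$, update each active member of $L_k$ as in (1), using its own partners.

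Given the exploration of steps $K,\dots,k+1$, the paths of the members of $L_k$ up to time $k$ are i.i.d. copies of $(U_l)_{l\le k}$. This is clear for $k=0$. It passes from $k-1$ to $k$ because distinct members use independent activations and disjoint groups of partners, whose weights are i.i.d. with law $\nu_{k-1}$.

The $r$ roots therefore follow independent copies $U^1,\dots,U^r$ of $U$. On a simple history $h$, their paths are given by the same map $F_h$.

**Step 3: Moments.** Fix $i\le r$. In the network, let $M$ be the sum, over the steps at which $i$ is active, of one plus its number of partners. Let $M^*$ be the same quantity in the tree.

Both are sums of $K$ i.i.d. copies of $B(1+N)$, where $B\sim\mathrm{Bernoulli}(q_n)$ and $N\sim\mathrm{Bin}(n-1,q_n)$ are independent. They thus have the same law, and $\mathbf E(M^*)^2\le C$. On simple histories, they are the same function of $h$.

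In the tree, Minkowski's inequality gives
$$\mathbf E[a_{k-1}^4\mid a_k]\le a_k^4\,\mathbf E(1+BN)^4\le(1+Cq_n)a_k^4.$$
So $\mathbf Ea_0^4\le Cr^4$, and by Cauchy–Schwarz,
$$\mathbf E[(1+M^*)a_0^2]\le Cr^2.\tag{12}$$
Below, $a_k$ inside an expectation always refers to the tree.

**Step 4: Coupling.** Let $\pi(h)$ and $\pi^*(h)$ be the probabilities of a simple history $h$ in the network and in the tree. Given the steps after $k$, the activations within $L_k$ have the same law in both explorations. When exactly one member is active, $N_k$ is $\mathrm{Bin}(n-a_k,q_n)$ in the network and $\mathrm{Bin}(n-1,q_n)$ in the tree. For $a+j\le n$,
$$\mathbf P\big(\mathrm{Bin}(n-a,q_n)=j\big)\ge\frac{\binom{n-a}{j}}{\binom{n-1}{j}}\;\mathbf P\big(\mathrm{Bin}(n-1,q_n)=j\big).$$
The ratio is the probability that a uniform $j$-subset of $n-1$ points avoids $a-1$ given points. It is therefore at least $1-j(a-1)/(n-1)$. Since $\sum_kN_k\le a_0$ and $a_k\le a_0$, we obtain
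$$\pi(h)\ge\pi^*(h)\Big(1-\frac{a_0^2}{n-1}\Big)_+.\tag{13}$$
(If $a_0>n$, the right side vanishes and there is nothing to prove.)

The right side of (13) is also at most $\pi^*(h)$. So we can couple the explorations to have the same simple history on an event $\mathcal G$, in such a way that $\mathcal G$ occurs with history $h$ with probability equal to the right side of (13). Use the same sequence $(\zeta_v)$ in both, independent of the explorations. Then $X^i_0=U^i_0$ always, and the $r$ paths coincide on $\mathcal G$.

**Step 5: The exceptional event.** Let $E_k$ be the event that at least two members of $L_k$ are active at step $k$ in the tree. By construction,
$$\mathbf E[(1+M^*)\mathbf 1_{\mathcal G^c}]\le\frac{\mathbf E[(1+M^*)a_0^2]}{n-1}+\sum_{k=1}^K\mathbf E[(1+M^*)\mathbf 1_{E_k}].$$
Given the steps after $k$, the event $E_k$ has probability at most $a_k^2q_n^2$. Given also the activations at step $k$, the contribution of steps $1,\dots,k$ to $M^*$ has mean at most $C$. The $k$-th term of the sum is thus at most $q_n^2\,\mathbf E[(C+M^*)a_0^2]$. Using (12) and $Kq_n^2\le C/n$, we get
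$$\mathbf E[(1+M^*)\mathbf 1_{\mathcal G^c}]\le Cr^2/n,$$
which proves the first claim.

Under Assumption 1, (5) gives $\max_k|X^i_k-U^i_k|\le C(M+M^*)\mathbf 1_{\mathcal G^c}$. Since $\mathbf EM=\mathbf EM^*$ and $M=M^*$ on $\mathcal G$, we have $\mathbf E[M\mathbf 1_{\mathcal G^c}]=\mathbf E[M^*\mathbf 1_{\mathcal G^c}]$. The second claim follows. ∎

**Proof of (3) in case (IV), and of Theorem 2.** Couple $U$ and $Y$ as in Lemma 8. By Lemma 6(b,c),
$$W_d\big(\Sigma^n[\nu_l],\Sigma_\beta[\rho_{[l]}]\big)\le C\big(\mathbf E\,d(U_l,Y_{[l]})+|\beta_n-\beta|+1/n\big).$$
Since $\tau_n\le C/n$, Lemma 8 and Grönwall's lemma give
$$\mathbf E\max_{k\le K}d(U_k,Y_{[k]})\le C\big(1/n+|\alpha_n-\alpha|+|\beta_n-\beta|\big).$$
Take $r$ independent copies of this coupling and glue them to the coupling of Proposition 10 along $(U^1,\dots,U^r)$. In the first setting, this gives (3). In the second, the two families of paths differ with probability at most $Cr^2/n+Cr/n$. Together with Lemma 7, this proves Theorem 2. ∎

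### 5.5 Convergence of the empirical measure

Let $\Pi_R$ be the projection onto the centered ball of radius $R$. Let $\psi$ be 1-Lipschitz with $\psi(0)=0$. Expanding the square, and using exchangeability and (3) with $r=2$, we get
$$\max_{k\le K}\mathbf E\,\langle\psi\circ\Pi_R,\hat\mu^n_k-\rho_{[k]}\rangle^2\le 4R^2/n+CR\,\varepsilon_n\to0.$$
By the Arzelà–Ascoli theorem, the functions $\psi\circ\Pi_R$ form a totally bounded set for the uniform norm. Also, $|\psi(x)-\psi(\Pi_Rx)|\le(|x|-R)_+$. Kantorovich duality and (3) then give
$$\limsup_n\max_{k\le K}\mathbf E\,W_1(\hat\mu^n_k,\rho_{[k]})\le2\,\mathbf E(Y^*-R)_+,\qquad Y^*=\sup_n\max_{k\le K}|Y_{[k]}|.$$
The variable $Y^*$ is integrable, by Lemma 7 in cases (II)–(IV) and because $K$ is bounded in case (I). Letting $R\to\infty$ completes the proof of Theorem 1. ∎

## 6 Proof of Theorem 3

In this section $n$ is fixed, and we write $\tau,q,\alpha,\beta,G$ for $\tau_n,q_n,\alpha_n,\beta_n,G_{\beta_n}$. Constants depend only on the quantities listed in Theorem 3. This is true of the constants in (5), (6) and Lemma 6(b).

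### 6.1 Influence of one neuron and decorrelation

The dynamics is a function of $\omega=(\omega_1,\dots,\omega_n)$, where the inputs $\omega_j=(\xi^j,(B^j_k)_k)$ are i.i.d. Let $\bar\mu_k=\mathrm{Law}(X^1_k)$, let $\bar d(x,x')=\min(|x-x'|,1)$, and set
$$\Gamma_k(\omega,\omega')=\sum_{i=1}^n\bar d\big(X^i_k(\omega),X^i_k(\omega')\big).$$

**Lemma 11.** *If $\omega^{(j)}$ is obtained from $\omega$ by resampling $\omega_j$, then $\mathbf E\,\Gamma_k(\omega,\omega^{(j)})^2\le C$ for all $k\le K$.*

*Proof.* For $i\ne j$, let $e^i_k=|X^i_k(\omega)-X^i_k(\omega^{(j)})|$. Set $R_k=2+\sum_{i\ne j}e^i_k$, which is at least $\Gamma_k$. At step $k+1$, let $B^i$ ($i\ne j$) be the common masks, and let $B^j,\tilde B^j$ be the two masks of neuron $j$. Put
$$N=\sum_{i\ne j}B^i,\qquad\Theta=B^j+\tilde B^j+\sum_{i\ne j}B^ie^i_k.$$
For $i\ne j$, the two values of $S^i_k$ have norm at most $C(1+\beta N)$ and differ by at most $C\beta\Theta$. By (5),
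$$e^i_{k+1}\le e^i_k+C\alpha B^i\big((1+\beta N)e^i_k+\beta\Theta\big).$$
Summing over $i\ne j$ gives $R_{k+1}\le R_k+C\alpha(1+\beta N)\Theta$.

Now $\Theta/R_k$ is a convex combination of the $n+1$ masks, with weights determined by the past. Each of these masks $B$ satisfies $\mathbf E[B(1+\beta N)^2]\le Cq$ by (6). Jensen's inequality gives
$$\mathbf E[R_{k+1}^2\mid\text{past}]\le R_k^2\,\max_B\mathbf E\big(1+C\alpha(1+\beta N)B\big)^2\le(1+C\tau)R_k^2,$$
where we used $\alpha q=\tau$ and $\alpha\le A$. Since $R_0=2$, the claim follows. ∎

**Lemma 12.** *Let $r\le n$ and let $h:(\mathbb R^p)^r\to\mathbb R$ be bounded and measurable. Suppose that for all $a<b$, with the other arguments fixed arbitrarily,*
$$|h(x_a,x_b)-h(x_a',x_b)-h(x_a,x_b')+h(x_a',x_b')|\le c_{ab}\,\bar d(x_a,x_a')\,\bar d(x_b,x_b').$$
*Then, for $k\le K$,*
$$\big|\mathbf E\,h(X^1_k,\dots,X^r_k)-\langle h,\bar\mu_k^{\otimes r}\rangle\big|\le\frac Cn\sum_{a<b}c_{ab}.$$

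*Proof.* Let $Z_1,\dots,Z_r$ be i.i.d. with law $\bar\mu_k$, independent of $\omega$. Set $I_b=\mathbf E\,h(X^1_k,\dots,X^b_k,Z_{b+1},\dots,Z_r)$. We must bound $I_r-I_1$.

Fix $b\ge2$, and let $(i_1,\dots,i_b)$ be uniformly random distinct labels. Averaging over these labels and over the $Z$'s, define
$$H(\omega,\omega')=\mathbf E_{i,Z}\,h\big(X^{i_1}_k(\omega),\dots,X^{i_{b-1}}_k(\omega),X^{i_b}_k(\omega'),Z_{b+1},\dots,Z_r\big).$$
If $\omega'$ is an independent copy of $\omega$, exchangeability gives $I_b-I_{b-1}=\mathbf E[H(\omega,\omega)-H(\omega,\omega')]$.

Let $\omega^{[j]}$ be $\omega$ with its first $j$ entries taken from $\omega'$, and let $\omega^{(j)}$ be $\omega$ with only its $j$-th entry taken from $\omega'$. Swapping $\omega_j$ and $\omega'_j$ preserves the joint law. It sends $\omega$ to $\omega^{(j)}$ and exchanges $\omega^{[j-1]}$ with $\omega^{[j]}$. Telescoping in $j$ and symmetrizing, as in [Cha08], we find
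$$I_b-I_{b-1}=\frac12\sum_{j=1}^n\mathbf E\Big[H(\omega,\omega^{[j-1]})-H(\omega,\omega^{[j]})-H(\omega^{(j)},\omega^{[j-1]})+H(\omega^{(j)},\omega^{[j]})\Big].$$
Change the first $b-1$ arguments of $h$ one at a time, and average over the labels. This bounds the absolute value of the bracket by
$$\sum_{a<b}c_{ab}\,\frac{\Gamma_k(\omega,\omega^{(j)})\,\Gamma_k(\omega^{[j-1]},\omega^{[j]})}{n(n-1)}.$$
Lemma 11 applies to both factors. By Cauchy–Schwarz, $|I_b-I_{b-1}|\le\frac Cn\sum_{a<b}c_{ab}$. It remains to sum over $b$. ∎

### 6.2 Proof of the uniform estimate

Let $\delta=(p+m)^{1/4}n^{-1/2}$. We may assume $\delta\le1$, since otherwise the claim is trivial. A function $\psi$ as in the theorem satisfies $|\psi(x)-\psi(x')|\le2\bar d(x,x')$. The Efron–Stein inequality and Lemma 11 therefore give $\mathrm{Var}\,\langle\psi,\hat\mu^n_k\rangle\le C/n$. Since $\mathbf E\hat\mu^n_k=\bar\mu_k$, it remains to prove that
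$$W_1(\bar\mu_k,\nu_k)\le C\delta\qquad(k\le K).\tag{14}$$

**Step 1: Smoothing.** Let $\Lambda=\sqrt{p+m}/\delta\ge1$, so that $\Lambda/n=\delta$. With $\gamma$ a standard Gaussian vector in $\mathbb R^{p+m}$, set $G^\delta(z)=\mathbf E\,G(z+\gamma/\Lambda)$ for $z=(x,s)$. We have $\mathbf E|\gamma/\Lambda|^2=\delta^2$. Gaussian integration by parts gives
$$D^2G^\delta(z)[v,v']=\Lambda\,\mathbf E\big[(\gamma\cdot v')\,DG(z+\gamma/\Lambda)v\big].$$
By (5), in operator norm,
$$|G^\delta-G|\le C\delta(1+|s|),\qquad\|\partial_sG^\delta\|\le C,\qquad\|DG^\delta\|\le C(1+|s|),\qquad\|D^2G^\delta\|\le C\Lambda(1+|s|).$$

Fix $k\le K$ and a 1-Lipschitz function $\psi$, now not necessarily bounded. Let $u_k$ be its Gaussian smoothing at the same scale $1/\Lambda$. Then $|u_k-\psi|\le\delta$, $\|Du_k\|_\infty\le1$ and $\|D^2u_k\|_\infty\le\Lambda$.

**Step 2: Backward test functions.** For $l<k$, define
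$$u_l(x)=\mathbf E\,u_{l+1}\big(x-\alpha BG^\delta(x,S)\big),$$
where $B\sim\mathrm{Bernoulli}(q)$ and $S\sim\Sigma^n[\nu_l]$ are independent. By (6), $\mathbf E(1+C\alpha B(1+|S|))^2\le1+C'\tau$. The chain rule then gives
$$\|Du_l\|_\infty\le(1+C\tau)\|Du_{l+1}\|_\infty,\qquad\|D^2u_l\|_\infty\le(1+C\tau)\|D^2u_{l+1}\|_\infty+C\tau\Lambda\|Du_{l+1}\|_\infty.$$
Hence $\|Du_l\|_\infty\le C$ and $\|D^2u_l\|_\infty\le C\Lambda$ for all $l\le k$.

Set
$$F_l(x,s)=\alpha^{-1}\big(u_{l+1}(x-\alpha G^\delta(x,s))-u_{l+1}(x)\big),$$
so that $u_l=u_{l+1}+\tau\int F_l(\cdot,s)\,\Sigma^n[\nu_l](\mathrm ds)$. The factor $\alpha^{-1}$ cancels in $\partial_sF_l=-Du_{l+1}(x-\alpha G^\delta)\,\partial_sG^\delta$. Therefore, uniformly in $\alpha\le A$,
$$|F_l|\le C(1+|s|),\qquad|\partial_sF_l|\le C,\qquad\|D\partial_sF_l\|\le C\Lambda(1+|s|).\tag{15}$$

**Step 3: One step of the network.** By (1) and the bound on $G^\delta-G$,
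$$\langle u_{l+1},\bar\mu_{l+1}\rangle=\langle u_{l+1},\bar\mu_l\rangle+\tau\,\mathbf EF_l(X^1_l,S^1_l)+O(\tau\delta).$$
Condition on the masks of neurons $2,\dots,n$ at step $l+1$, and suppose that $N$ of them are active. By exchangeability, the conditional expectation of $F_l(X^1_l,S^1_l)$ is $\mathbf E\,h(X^1_l,\dots,X^{N+1}_l)$, where
$$h(x_1,\dots,x_{N+1})=F_l\Big(x_1,\ \beta\sum_{a=2}^{N+1}\phi(x_a)\Big).$$
The second argument of $F_l$ stays in a ball of radius $C\beta N$, and $|\phi(x)-\phi(x')|\le C\bar d(x,x')$. By (15), Lemma 12 applies with
$$c_{1b}=C\Lambda\beta(1+\beta N),\qquad c_{ab}=C\Lambda\beta^2(1+\beta N)\quad(2\le a<b).$$
For $c_{1b}$, we use the bound on $\partial_sF_l$ when $|x_1-x_1'|>1$, and the bound on $D\partial_sF_l$ otherwise. These constants sum to at most $C\Lambda(1+\beta N)^3$. Averaging over $N$ with (6), we obtain
$$\mathbf EF_l(X^1_l,S^1_l)=\big\langle F_l,\ \bar\mu_l\otimes\Sigma^n[\bar\mu_l]\big\rangle+O(\Lambda/n).$$
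By (15) and Lemma 6(b), replacing $\Sigma^n[\bar\mu_l]$ with $\Sigma^n[\nu_l]$ costs at most $CW_1(\bar\mu_l,\nu_l)$. Since $\Lambda/n=\delta$,
$$|\langle u_{l+1},\bar\mu_{l+1}\rangle-\langle u_l,\bar\mu_l\rangle|\le C\tau\big(\delta+W_1(\bar\mu_l,\nu_l)\big).$$

**Step 4: Conclusion.** For the recursion (4), only the smoothing error is present:
$$|\langle u_{l+1},\nu_{l+1}\rangle-\langle u_l,\nu_l\rangle|\le C\tau\delta.$$
Sum both estimates over $l<k$, and use $\bar\mu_0=\nu_0$ and $|u_k-\psi|\le\delta$. Taking the supremum over $\psi$ gives
$$W_1(\bar\mu_k,\nu_k)\le C\delta+C\tau\sum_{l<k}W_1(\bar\mu_l,\nu_l).$$
Grönwall's lemma yields (14), and Theorem 3 follows. ∎

## References

- [BLM13] S. Boucheron, G. Lugosi, P. Massart. *Concentration Inequalities.* Oxford University Press, 2013.
- [CB18] L. Chizat, F. Bach. On the global convergence of gradient descent for over-parameterized models using optimal transport. *NeurIPS*, 2018.
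- [Cha08] S. Chatterjee. A new method of normal approximation. *Ann. Probab.* 36, 2008.
- [CMY25] L. Chizat, P. Marion, Y. Yesbay. Phase diagram of dropout for two-layer neural networks in the mean-field regime. arXiv:2510.07554, 2025.
- [Due21] M. Duerinckx. On the size of chaos via Glauber calculus in the classical mean-field dynamics. *Comm. Math. Phys.* 382, 2021.
- [GM97] C. Graham, S. Méléard. Stochastic particle approximations for generalized Boltzmann models and convergence estimates. *Ann. Probab.* 25, 115–132, 1997.
- [JL20] S. Jin, L. Li. On the mean field limit of the Random Batch Method for interacting particle systems. arXiv:2005.11740, 2020.
- [LWJ25] L. Li, Y. Wang, S. Jin. Propagation of chaos and approximation error of random batch particle system in the mean field regime. arXiv:2505.12172, 2025.
- [MC26] J. Maass, L. Chizat. Dropout and random gradient masking are asymptotically equivalent in large ResNets. arXiv:2607.16761, 2026.
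- [MMM19] S. Mei, T. Misiakiewicz, A. Montanari. Mean-field theory of two-layers neural networks: dimension-free bounds and kernel limit. *COLT*, 2019.
- [MMN18] S. Mei, A. Montanari, P.-M. Nguyen. A mean field view of the landscape of two-layer neural networks. *PNAS* 115, 2018.
- [Sri14] N. Srivastava, G. Hinton, A. Krizhevsky, I. Sutskever, R. Salakhutdinov. Dropout: a simple way to prevent neural networks from overfitting. *JMLR* 15, 2014.
- [Szn91] A.-S. Sznitman. Topics in propagation of chaos. *École d'Été de Probabilités de Saint-Flour XIX*, Springer, 1991.
- [Wel26] G. Welper. Barron approximation and locally optimal weight densities for shallow neural networks. arXiv:2611.19798, 2026.
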